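# SIS Epidemics under Faster Mobility on Multi-layer Networks: A Sharp $n/\ln n$ Amplification Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much faster travel can worsen an SIS epidemic on a multi-layer network of $n$ patches. Each class of individuals moves according to its own irreducible Continuous Time Markov Chain (CTMC), and the infection and recovery rates depend only on the patch. Each CTMC is accelerated by its own factor, which preserves all routes and all stationary populations. With one layer, this is known never to increase the basic reproduction number $R_0$. We show that with two or more layers the worst-case factor of increase is $n/(\ln n-\ln\ln n+O(1))$. The upper bound is uniform in the number of layers, their topologies and all rates. For the lower bound, we construct two-layer networks in which accelerating one small class with reversible mobility turns a globally stable disease-free state into an endemic state where almost everyone is infected. Consequently, every stability condition that is preserved under faster mobility must reject some networks with $R_0\le(1+o(1))\ln n/n$, and this level is asymptotically exact.

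## I. Introduction

Patch models describe a disease that spreads by contact within regions and by travel between them. A basic question about these models is whether more travel helps or harms. When the population consists of classes with different travel patterns, the question has to be asked for each class, since a new service or a lifted restriction rarely affects all classes equally.

In this paper, we address this question for the multi-layer SIS (Susceptible-Infected-Susceptible) model of Abhishek and Srivastava [1], [2], whose mobility structure goes back to [3]. They characterize the global stability of the Disease-Free Equilibrium (DFE) by a spectral condition. They also give an explicit sufficient condition in terms of an algebraic connectivity $\lambda_2$, which they interpret as the intensity of mobility. This condition only becomes easier to satisfy when a class moves faster. We determine how far any condition with this property can be improved.

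The single-layer case is well understood. The reduction principle of Karlin [4] and Altenberg [5] states that faster mixing lowers the growth rate. Gao and Dong [6] and Chen, Shi, Shuai and Wu [7] proved that $R_0$ in the SIS patch model is non-increasing in the dispersal rate, which settled a question from [8].

Monotonicity is known to fail in more structured models. Altenberg [9] relates departures from the reduction principle to partial control, in which only one of several mixing processes is varied. Dispersal can increase the reproduction number in stage-structured populations [10] and in patch models with asymptomatic infections [11]. Thus the possibility of an increase is not new in itself. Our concern is its largest possible size, for which we know of no earlier sharp estimate.

Our proofs use three existing ideas. The change of variables in Lemma 2 comes from minimax principles for non-self-adjoint operators; see Pinsky [12] and Liu and Lou [13]. Inequality (7) is the Schur test. The lower bound exploits the sensitivity of triangular Toeplitz matrices to corner perturbations [14].

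The contributions of this paper are threefold. First, we show that an $r$-fold increase of $R_0$ requires at least $r\ln r-3r$ patches, whatever the number of layers. Second, we show that $r\ln r+O(r)$ patches and two layers suffice, even if the resulting endemic prevalence must exceed a prescribed level below one. Third, we deduce the asymptotically exact limit of stability conditions that are monotone in mobility.

Section II recalls the model and introduces the layer speeds. Section III presents the main theorem and its consequences. Section IV illustrates the effect on three patches, and Section V concludes. The extremal networks are constructed in the Appendix.

*Mathematical notation:* For vectors, $x\ge y$ and $x\gg y$ denote weak and strict inequality in every component. Products, quotients and functions of vectors are taken componentwise. The spectral radius is $\rho$, the all-ones vector is $\mathbf 1$, and $\mathbb 1\{\cdot\}$ is an indicator. For a square matrix $Z$ and a vector $\phi$, the matrix $Z[\phi]$ has entries $Z_{ij}e^{\phi_j-\phi_i}$. It is similar to $Z$.

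## II. SIS Model with Layer-Dependent Mobility Speeds

Consider $n$ patches and $m$ classes. Class $\alpha$ moves according to a CTMC with generator $\sigma_\alpha Q^\alpha$, where $q^\alpha_{ij}$ is the nominal rate from patch $i$ to patch $j$ and $\sigma_\alpha>0$ is the *speed* of the layer. The nominal model has $\sigma=\mathbf 1$, and we call any $\sigma\ge\mathbf 1$ a *speed-up*.

Let $x_i^\alpha>0$ be the population of class $\alpha$ at patch $i$, and let $p_i^\alpha$ be its infected fraction. The infected fraction of the whole patch is $\bar p_i=\sum_\alpha x_i^\alpha p_i^\alpha/\sum_\alpha x_i^\alpha$. With infection rates $\beta_i$ and recovery rates $\delta_i$, the model of [1] is

$$
\begin{aligned}
\dot p_i^\alpha&=-\delta_ip_i^\alpha+\beta_i\bar p_i(1-p_i^\alpha)+\sigma_\alpha\sum_{j\ne i}q^\alpha_{ji}\frac{x^\alpha_j}{x^\alpha_i}(p^\alpha_j-p^\alpha_i),\\
\dot x^\alpha&=\sigma_\alpha(Q^\alpha)^\top x^\alpha .
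\end{aligned}\tag{1}
$$

**Assumption 1.** Each $Q^\alpha$ is irreducible. Moreover, $\beta_i>0$ and $\delta_i\ge0$ for all $i$, and some $\delta_i$ is positive. $\square$

Let $v^\alpha\gg0$ be the stationary population of class $\alpha$. It does not depend on $\sigma$. Define the $n\times n$ matrices $B=\operatorname{diag}(\beta_i)$, $D=\operatorname{diag}(\delta_i)$, $V^\alpha=\operatorname{diag}(v^\alpha)$, $V=\sum_\alpha V^\alpha$, and

$$
F^\alpha=V^{-1}V^\alpha,\qquad L^\alpha=-(V^\alpha)^{-1}(Q^\alpha)^\top V^\alpha .
$$

Each $L^\alpha$ is an irreducible Laplacian matrix. Hence $D+\sigma_\alpha L^\alpha$ is a non-singular M-matrix with an entrywise positive inverse [15]. We set

$$
K(\sigma)=\sum_{\alpha=1}^m F^\alpha(D+\sigma_\alpha L^\alpha)^{-1}B,\qquad R_0(\sigma)=\rho(K(\sigma)).\tag{2}
$$

In [1], $R_0$ is the spectral radius of the product of the block column with blocks $(D+\sigma_\alpha L^\alpha)^{-1}B$ and the block row $[F^1,\dots,F^m]$. Exchanging these two factors gives (2). The following result is therefore contained in [1, Theorem 1 and Appendix].

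**Proposition 1 (*Threshold dynamics*, [1]).** Let Assumption 1 hold. If $R_0(\sigma)\le1$, then the DFE of (1) is globally asymptotically stable. If $R_0(\sigma)>1$, then the DFE is unstable, and an endemic equilibrium $p^*\gg0$ attracts every solution with $p(0)\neq0$.

In the second case, the *endemic prevalence* is $\sum_{i,\alpha}v_i^\alpha p_i^{*\alpha}/\sum_{i,\alpha}v_i^\alpha$.

## III. Analysis of Amplification under Faster Mobility

In this section, we bound the effect of a speed-up from both sides.

**Theorem 1 (*Sharp amplification bounds*).** For the model (1) with Assumption 1, the following statements hold.

(i) For any number of layers and any $\sigma\ge\mathbf 1$, the ratio $a=R_0(\sigma)/R_0(\mathbf 1)$ satisfies

$$
a(\ln a-3)\le\frac{\operatorname{tr}K(\mathbf 1)}{R_0(\mathbf 1)}\le n .
$$

(ii) Let $r\ge4$, $\gamma\in(0,1]$ and

$$
n\ge(r+1)\big(\ln(r/\gamma)+9\big).
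$$

Then there exist a two-layer model on $n$ patches and a speed-up $\sigma=(1,\sigma_2)$ such that

$$
R_0(\mathbf 1)<1/r,\qquad R_0(\sigma)>1,
$$

and the endemic prevalence at $\sigma$ exceeds $1-\gamma$. The first layer is a directed ring. The second layer is a reversible CTMC on the complete graph, and its share of the total population can be made arbitrarily small.

*Proof.* The second statement is proved in the Appendix. For the first, we construct a single diagonal scaling under which all layers can be estimated together, although their speeds differ.

**Symmetric coordinates:** For $s>0$, define

$$
\begin{gathered}
A^\alpha=(V^\alpha)^{1/2}L^\alpha(V^\alpha)^{-1/2},\qquad \Gamma^\alpha(s)=(D+sA^\alpha)^{-1},\\
N^\alpha(s)=(BF^\alpha)^{1/2}\,\Gamma^\alpha(s)\,(BF^\alpha)^{1/2}.
\end{gathered}
$$

The matrices $\Gamma^\alpha(s)$ and $N^\alpha(s)$ are entrywise positive, and

$$
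N(\sigma):=\sum_\alpha N^\alpha(\sigma_\alpha)=(VB)^{1/2}K(\sigma)(VB)^{-1/2}.
$$

The off-diagonal entries of $A^\alpha$ are non-positive. Writing an arbitrary vector as $y=(V^\alpha)^{1/2}z$ and using stationarity of $v^\alpha$ gives

$$
y^\top A^\alpha y=\tfrac12\sum_{i\neq j}v_i^\alpha q_{ij}^\alpha(z_i-z_j)^2\ge0 .\tag{3}
$$

We need three intermediate results. Write $N=N(\mathbf 1)$ and $d_i=\sqrt{N_{ii}}$.

**Lemma 1 (*Entry bound*).** For all $i,j$, we have $N_{ij}\le d_id_j$.

*Proof.* Fix $\alpha$, and let $G=(D+L^\alpha)^{-1}$ and $\hat G=(D-Q^\alpha)^{-1}$. These are the Green matrices of the CTMCs with generators $-L^\alpha$ and $Q^\alpha$, killed at rates $\delta_i$. The expected time spent at a patch is largest when the chain starts there. Thus $G_{ij}\le G_{jj}$ and $\hat G_{ji}\le\hat G_{ii}$. Since $\hat G_{ji}=v_i^\alpha G_{ij}/v_j^\alpha$,

$$
\Gamma^\alpha_{ij}(1)^2=G_{ij}\hat G_{ji}\le\Gamma^\alpha_{ii}(1)\,\Gamma^\alpha_{jj}(1).
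$$

The same inequality follows for $N^\alpha(1)$. Taking square roots, summing over $\alpha$ and applying the Cauchy-Schwarz inequality proves the lemma. $\blacksquare$

For $\phi\in\mathbb R^n$ and $g\ge0$, let

$$
J^\alpha(s,\phi,g)=\sum_{i,j}N^\alpha_{ij}(s)\,g_ig_j\,e^{\phi_j-\phi_i}.
$$

**Lemma 2 (*Trading speed for scaling*).** If $s>0$, $\theta\in(0,1]$ and $s\theta\le1$, then

$$
J^\alpha(s,\theta\phi,g)\le\frac1{s\theta}\,J^\alpha(1,\phi,g).
$$

*Proof.* We drop the index $\alpha$ and absorb $(BF^\alpha)^{1/2}$ into $g$. By continuity, we may assume $g\gg0$. Define $\xi\gg0$ and $\chi\in\mathbb R^n$ by

$$
e^{\chi}\xi=\Gamma(1)(e^{\phi}g),\qquad e^{-\chi}\xi=\Gamma(1)^\top(e^{-\phi}g).
$$

Let $Z=(D+A)[\chi]$ and $H=\frac12(Z+Z^\top)$. Then $Z\xi=e^{\phi-\chi}g$ and $Z^\top\xi=e^{\chi-\phi}g$. Therefore,

$$
H\xi=g\cosh(\phi-\chi)\gg0,\qquad \xi^\top H\xi=J(1,\phi,g).\tag{4}
$$

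The symmetric matrix $H$ has non-positive off-diagonal entries and maps a positive vector to a positive vector. It is thus a non-singular M-matrix [15], and hence positive definite.

Now let $\tilde Z=(D+sA)[\theta\chi]$ and $y=e^{-\theta\chi}\,\Gamma(s)(e^{\theta\phi}g)\gg0$. Then

$$
\tilde Zy=e^{\theta(\phi-\chi)}g,\qquad J(s,\theta\phi,g)=(e^{\theta(\chi-\phi)}g)^\top y .\tag{5}
$$

Convexity of the exponential and the signs of the entries of $A$ give $A[\theta\chi]\ge\theta A[\chi]+(1-\theta)A$ entrywise. By (3) and $s\theta\le1$,

$$
y^\top\tilde Zy\ge y^\top Dy+s\theta\,y^\top A[\chi]y\ge s\theta\,y^\top Hy .
$$

Combining this with (4) and (5), we obtain

$$
\begin{aligned}
J(s,\theta\phi,g)&=2\big(g\cosh(\theta(\phi-\chi))\big)^\top y-y^\top\tilde Zy\\
&\le2\xi^\top Hy-s\theta\,y^\top Hy\le\frac{\xi^\top H\xi}{s\theta}.
\end{aligned}
$$

The last step follows by completing the square. $\blacksquare$

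The entries of a Perron vector can differ by arbitrarily large factors. The next lemma replaces it by a vector of controlled range whose entries are ordered in the same way.

**Lemma 3 (*Compression of a Perron vector*).** Let $r>e^3$ and $\theta=r^{-1/2}$. Suppose that $0\le P_{ij}\le d_j^2$ for all $i,j$, that $\sum_jd_j^2\le r(\ln r-3)$, and that $Ph=h$ with $h\gg0$. Then there exists $u\gg0$ such that, for all $i,j$,

(a) $1\le u_i^\theta\le r$;

(b) $h_j<h_i$ implies $u_j\le u_i$;

(c) $(Pu)_i\le\theta(r-2u_i^\theta)u_i$.

*Proof.* Note that $\theta<1/4$. Let $z_*=(r/8)^{1/\theta}$, and define on $[1,z_*]$

$$
\begin{aligned}
S(z)&=(\sqrt r-1)z-2\theta z^{1+\theta},\\
\kappa(z)&=\int_1^z\frac{S'(y)}y\,dy=(\sqrt r-1)\ln z-2(1+\theta)(z^\theta-1).
\end{aligned}
$$

We have $S(1)>0$ and $S'\ge\frac{11}{16}\sqrt r-1>0$, so both functions are increasing. Using $\ln(r/8)\le\sqrt{r/8}$,

$$
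\kappa(z_*)\ge r\ln r-r\Big(\ln8+\frac1{\sqrt8}+\frac5{16}\Big)\ge r(\ln r-3).
$$

Relabel the indices so that $h_1\le\dots\le h_n$. By the last inequality, we can define $1=z_1\le\dots\le z_n\le z_*$ through $\kappa(z_k)=\sum_{j<k}d_j^2$. Since

$$
S(z_{k+1})-S(z_k)\ge z_k\big(\kappa(z_{k+1})-\kappa(z_k)\big)=d_k^2z_k,
$$

it follows that

$$
\sum_{j<k}d_j^2z_j\le S(z_k).\tag{6}
$$

Set $u_i=\min_{k\le i}z_kh_i/h_k$. Then $1\le u_i\le z_i$, which gives (a). Also, $u_{i+1}=\min\{z_{i+1},\,u_ih_{i+1}/h_i\}\ge u_i$, which gives (b).

To prove (c), fix $i$ and let $k\le i$ attain the minimum, so that $z_k\le u_i$. For $j\ge k$, we have $u_j\le z_kh_j/h_k=u_ih_j/h_i$. For $j<k$, we use $u_j\le z_j$. By (6),

$$
(Pu)_i\le\frac{u_i}{h_i}(Ph)_i+\sum_{j<k}d_j^2z_j\le u_i+S(u_i)=\theta(r-2u_i^\theta)u_i .\quad\blacksquare
$$

**Choice of scaling:** Since $K$ is linear in $B$, we may assume $R_0(\mathbf 1)=1$. The diagonal entries of a non-negative matrix are at most its spectral radius. Hence

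$$
\tau:=\operatorname{tr}K(\mathbf 1)=\sum_id_i^2\le n .
$$

Let $r>e^3$ solve $r(\ln r-3)=\tau$, and put $\theta=r^{-1/2}$. The function $a(\ln a-3)$ is non-positive up to $e^3$ and increasing thereafter. It therefore suffices to prove $R_0(\sigma)\le r$.

Define $P_{ij}=N_{ij}d_j/d_i$ and $P'_{ij}=N_{ji}d_j/d_i$. Both matrices are positive and have spectral radius one. By Lemma 1, their $(i,j)$ entries are at most $d_j^2$. Let $h,h'$ be their Perron vectors, and let $u,u'$ be the corresponding vectors from Lemma 3. Put

$$
\psi=\tfrac12\ln(h/h'),\qquad \phi=\tfrac12\ln(u/u'),\qquad c_i=\big(u_i^\theta+(u_i')^\theta\big)^{1/2}.
$$

For $g\ge0$, the AM-GM inequality gives

$$
g_ig_je^{\phi_j-\phi_i}\le\frac12\Big(g_i^2\frac{d_ju_j}{d_iu_i}+g_j^2\frac{d_iu'_i}{d_ju'_j}\Big).
$$

Multiplying by $N_{ij}$, summing and using (c) yields

$$
\sum_\alpha J^\alpha(1,\phi,g)\le\frac12\sum_ig_i^2\Big(\frac{(Pu)_i}{u_i}+\frac{(P'u')_i}{u_i'}\Big)\le\theta\sum_i(r-c_i^2)g_i^2 .\tag{7}
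$$

The same computation with $h,h'$ in place of $u,u'$ yields

$$
\sum_\alpha J^\alpha(1,\psi,g)\le\sum_ig_i^2 .\tag{8}
$$

**Estimate for one layer:** We claim that, for every $\alpha$, every $s\ge1$ and every $g\ge0$,

$$
J^\alpha(s,\theta\phi,g)\le\theta^{-1}J^\alpha(1,\phi,g)+J^\alpha(1,\psi,cg).\tag{9}
$$

For $s\le1/\theta$, this follows directly from Lemma 2. For $s>1/\theta$, consider

$$
E_{ij}:=e^{\theta(\phi_j-\phi_i)}=\Big(\frac{u_j}{u_i}\Big)^{\theta/2}\Big(\frac{u_i'}{u_j'}\Big)^{\theta/2}.
$$

If $\psi_j\ge\psi_i$, then (a) gives $E_{ij}\le c_ic_j\le c_ic_je^{(\psi_j-\psi_i)/s}$.

If $\psi_j<\psi_i$, then $h_j<h_i$ or $h_i'<h_j'$. By (b), one of the two factors of $E_{ij}$ is at most one. By (a), the other is at most $\sqrt r=\theta^{-1}$. Hence

$$
E_{ij}=E_{ij}^{\,1-1/(s\theta)}\,E_{ij}^{\,1/(s\theta)}\le\theta^{-1}e^{(\phi_j-\phi_i)/s}.
$$

The two cases together give

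$$
J^\alpha(s,\theta\phi,g)\le\theta^{-1}J^\alpha(s,\phi/s,g)+J^\alpha(s,\psi/s,cg).
$$

Applying Lemma 2 to each term, with $1/s$ in place of $\theta$, proves (9).

**Summation over layers:** Sum (9) over $\alpha$ with $s=\sigma_\alpha$, and use (7) and (8). We obtain

$$
g^\top N(\sigma)[\theta\phi]\,g\le\sum_i(r-c_i^2)g_i^2+\sum_ic_i^2g_i^2=r\,g^\top g .
$$

Taking $g$ to be the Perron vector of $N(\sigma)[\theta\phi]$ shows that $R_0(\sigma)\le r$. This establishes the first statement. $\blacksquare$

Let $a_{n,m}$ be the supremum of $R_0(\sigma)/R_0(\mathbf 1)$ over all speed-ups of all models with $n$ patches and $m$ layers that satisfy Assumption 1. We call a sufficient condition for stability of the DFE *monotone* if, whenever a model satisfies it, so do all speed-ups of that model.

**Corollary 1 (*Limits of monotone stability conditions*).** Let $\Lambda_n=\ln n-\ln\ln n$. There exists $n_0$ such that, for all $n\ge n_0$ and $m\ge2$, the following statements hold for the model (1) with Assumption 1.

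(i) The worst-case amplification satisfies

$$
\frac n{\Lambda_n+10}\le a_{n,m}\le\frac n{\Lambda_n-4}.
$$

(ii) Every monotone sufficient condition for stability fails to hold for some model with $R_0<(\Lambda_n+10)/n$.

(iii) If $R_0(\mathbf 1)\le(\Lambda_n-4)/n$, then the DFE is globally asymptotically stable for every $\sigma\ge\mathbf 1$. In particular, there is a monotone sufficient condition that holds for all such models.

*Proof.* For a fixed $C$, the number $r=n/(\Lambda_n+C)$ satisfies $\ln r=\Lambda_n+o(1)$.

Take $C=-4$. Then $r(\ln r-3)>n$ for large $n$, and Theorem 1(i) gives the upper bound in (i). With Proposition 1, this proves the stability claim in (iii). The required monotone condition is that the model be a speed-up of one with $R_0\le(\Lambda_n-4)/n$.

Take $C=10$. Then $(r+1)(\ln r+9)\le n$ for large $n$, so Theorem 1(ii) applies with $\gamma=1$. For $m>2$, we split its first class into identical classes, which leaves $K$ unchanged. This gives the lower bound in (i). The nominal model has $R_0<1/r$ and an unstable speed-up, so it satisfies no monotone sufficient condition. This proves (ii). $\blacksquare$

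**Remark 1 (*The algebraic connectivity condition*).** The condition in [1, Corollary 1(iv)] has the form

$$
\frac{\lambda_2}{\big(1+\sqrt{1+\lambda_2/\Sigma}\big)^2nm+1}+\min_i(\delta_i-\beta_i)\ge0 .
$$

The weights used there are proportional to the stationary populations, so $\Sigma$ does not depend on the speeds. The number $\lambda_2$ is the second smallest eigenvalue of a symmetric matrix. A speed-up adds non-negative multiples of $V^\alpha L^\alpha+(L^\alpha)^\top V^\alpha$ to the diagonal blocks of that matrix, so by (3) it cannot decrease $\lambda_2$. The left side increases with $\lambda_2$, and hence the condition is monotone. Corollary 1(ii) applies to it and to every refinement that remains monotone, even one that uses all the parameters of the model. $\square$

**Remark 2 (*Role of non-reversibility*).** No amplification occurs if every non-reversible layer has the largest speed $\bar\sigma=\max_\alpha\sigma_\alpha$. Indeed, for a reversible layer $N^\alpha(s)$ is symmetric, so $J^\alpha(s,\theta\psi,g)$ is non-decreasing in $\theta\ge0$. Lemma 2 then gives, for every layer,

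$$
J^\alpha(\sigma_\alpha,\psi/\bar\sigma,g)\le J^\alpha(\sigma_\alpha,\psi/\sigma_\alpha,g)\le J^\alpha(1,\psi,g),
$$

and (8) yields $R_0(\sigma)\le R_0(\mathbf 1)$. Thus the layer that is *not* accelerated in Theorem 1(ii) has to be non-reversible. Since all irreducible two-state chains are reversible, amplification also requires $n\ge3$. $\square$

**Remark 3 (*Class-dependent rates*).** The proof of Theorem 1(i) is unchanged if each class has its own non-zero recovery matrix $D^\alpha\ge0$. If the infection rates depend on the class as well, as allowed in [2], then no bound in terms of $n$ and $m$ exists.

To see this, let $n=m=2$. Give the first class populations $(\epsilon,1)$, infection rates $(1/\epsilon,\epsilon)$ and recovery rates $(1,\epsilon)$. Define the second class by exchanging the patches. At a common speed $s$, the matrix (2) becomes $\sum_\alpha F^\alpha(D^\alpha+sL^\alpha)^{-1}B^\alpha$. As $s\to0$, it tends to $\frac2{1+\epsilon}I$. As $s\to\infty$, the inverses tend to $\mathbf 1(v^\alpha)^\top/\big((v^\alpha)^\top D^\alpha\mathbf 1\big)$, so both row sums tend to $\frac{1+\epsilon}{2\epsilon}$. The ratio of the two limiting spectral radii is unbounded as $\epsilon\to0$. $\square$

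## IV. Numerical Illustrations

We first illustrate amplification on three patches, the smallest number allowed by Remark 2. The values below come from a closed-form limit.

The first class has unit population in each patch and moves around the ring $1\to2\to3\to1$ at unit rate. The second class has populations $(\epsilon,\epsilon,\epsilon^2)$ and rates $q^2_{ij}=\epsilon\pi_j$, where $\pi$ is its normalized population vector. We take recovery rates $(\epsilon,\epsilon,1/\epsilon)$ and $\beta_i=0.45$ for all $i$.

Fix $\sigma=(1,s)$ and put $w=s/(2+2s)$. We use formulas (11) and (12) of the Appendix, with $s\epsilon$ as the mobility rate in (12). As $\epsilon\to0$, the third row of $K(\sigma)$ tends to zero, and its leading block tends to

$$
0.45\begin{bmatrix}2-w&w\\1+w&2-w\end{bmatrix}.
$$

Hence $R_0(\sigma)\to0.45\big(2-w+\sqrt{w(1+w)}\big)$. This limit increases strictly with $s$ and crosses one at $s=8/37$.

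| $s$ | $0.01$ | $0.1$ | $1$ | $10$ |
|---|---|---|---|---|
| limit of $R_0$ | $0.930$ | $0.978$ | $1.039$ | $1.061$ |

The first class carries the infection from patch 1 to patch 2 and is then cured at patch 3. The second class returns the infection from patch 2 to patch 1, and does so more effectively as it accelerates.

Next, we evaluate Theorem 1 for a large ratio. A thousandfold increase of $R_0$ is impossible with at most $3907$ patches, for any number of layers. It is achieved with $15924$ patches and two layers.

## V. Conclusions

We determined how much layer-wise acceleration can increase the reproduction number of the multi-layer SIS model with irreducible layers and patch-dependent rates. An $r$-fold increase needs $r\ln r+O(r)$ patches, and two layers attain this bound. As a result, $(1+o(1))\ln n/n$ is the largest value of $R_0$ that guarantees stability under every speed-up. We did not optimize the constants $3$ and $9$ in Theorem 1, and the coefficient of the linear term in $r$ remains open.

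## Appendix

### A. Proof of Theorem 1(ii): Construction of the extremal networks

Since $\ln512<6.24$ and $r\ge4$, the hypothesis on $n$ implies

$$
n-2r-4>(r+1)\ln(512\,r/\gamma).\tag{10}
$$

We use only (10), which remains true if $r$ is increased slightly. It therefore suffices to construct models, indexed by $\epsilon>0$, that satisfy $\limsup_{\epsilon\to0}R_0(\mathbf 1)\le1/r$ and have the other required properties for all small $\epsilon$. Throughout, $n$, $r$ and $\gamma$ are fixed.

**The network:** Put $b=1/r$, $k=\lceil r\rceil$, $M=n-2k-2$ and $\ell=k+M+1$. Then $b\le1/4$ and $1\le kb\le5/4$, and $M$ exceeds the right side of (10). Take $\epsilon\le b$, and choose the parameters as follows. Superscripts on $v$, $q$, $p$, $F$ and $L$ are class indices.

| Patches | $v_i^1$ | $v_i^2$ | $\beta_i$ | $\delta_i$ |
|---|---|---|---|---|
| entry $\mathcal I=\{1,\dots,k\}$ | $1$ | $b$ | $b/2$ | $b$ |
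| corridor $\mathcal C=\{k+1,\dots,\ell-1\}$ | $1$ | $\epsilon^2$ | $b$ | $\epsilon^2$ |
| reservoir $\ell$ | $1/\epsilon$ | $\epsilon^2$ | $\epsilon^2$ | $\epsilon^2$ |
| exit $\mathcal O=\{\ell+1,\dots,n-1\}$ | $1$ | $b$ | $b/2$ | $b$ |
| clinic $n$ | $1$ | $\epsilon^2$ | $b$ | $1/\epsilon$ |

The first class moves from $i$ to $i+1$ (modulo $n$) at rate $1/v_i^1$. The second class has rates $q_{ij}^2=\epsilon\pi_j$, where $\pi=v^2/(\mathbf 1^\top v^2)$. The listed populations are stationary, the second layer is reversible, and

$$
(L^1y)_i=(y_i-y_{i-1})/v_i^1,\qquad L^2=\epsilon(I-\mathbf 1\pi^\top),
$$

with the convention $y_0=y_n$. The second class makes up a fraction $O(\epsilon)$ of the population.

Infection in the first class grows geometrically along the corridor, but almost none of it survives the clinic. After the speed-up, the second class carries infection from the exit to the entry and so bypasses the clinic.

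**Reproduction number before the speed-up:** The $j$-th column $y$ of $(D+L^1)^{-1}B$ is positive and satisfies

$$
(1+v_i^1\delta_i)\,y_i=y_{i-1}+v_j^1\beta_j\mathbb 1\{i=j\}.\tag{11}
$$

Iterating from $i=1$ gives $y_i\le y_n+v_j^1\beta_j\mathbb 1\{i\ge j\}$. The equation at $i=n$ then gives $y_n\le\epsilon(y_n+v_j^1\beta_j)$. Since $v_j^1\beta_j\le b$, we have $y_n=O(\epsilon)$. Thus the first class contributes at most $v_j^1\beta_j\mathbb 1\{i\ge j\}+O(\epsilon)$ to $K_{ij}(\mathbf 1)$.

For the second class, let $\eta_i=v_i^2/(\delta_i+\epsilon)$. The Sherman-Morrison formula gives

$$
v_i^2\big[(D+L^2)^{-1}\big]_{ij}=\eta_i\mathbb 1\{i=j\}+\frac{\epsilon\,\eta_i\eta_j}{\sum_l\eta_l\delta_l}.\tag{12}
$$

Here $\eta_i\le1$ on $\mathcal I\cup\mathcal O$, and $\eta_i\le\epsilon$ elsewhere. The denominator is at least $\eta_1\delta_1\ge b/2$. Since $F_{ii}^2\le v_i^2$, the second class contributes at most $\frac b2\mathbb 1\{i=j\in\mathcal I\cup\mathcal O\}+O(\epsilon)$.

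Adding the two contributions yields

$$
K_{ij}(\mathbf 1)\le b\,\mathbb 1\{i\ge j\}+O(\epsilon).
$$

The triangular matrix on the right has spectral radius $b$. Monotonicity and continuity of the spectral radius imply $\limsup_{\epsilon\to0}R_0(\mathbf 1)\le b=1/r$.

**Endemic state after the speed-up:** Take $\sigma=(1,1/\epsilon)$ and stationary populations. Writing $y=p^1$ and $z=p^2$, the dynamics (1) become

$$
\begin{aligned}
\dot y_i&=(y_{i-1}-y_i)/v_i^1-\delta_iy_i+\beta_i\bar p_i(1-y_i),\\
\dot z_i&=\pi^\top z-z_i-\delta_iz_i+\beta_i\bar p_i(1-z_i).
\end{aligned}\tag{13}
$$

We exhibit a non-zero point of $[0,1]^{2n}$ at which every right side is non-negative. Set $z_i=(1-b)/64$ on $\mathcal I$, $z_i=(1+2b)/64$ on $\mathcal O$, and $z_i=0$ elsewhere. Set $y_n=0$ and

$$
\begin{aligned}
y_i&=\frac{ib^2}{512}\quad(i\in\mathcal I),&\qquad \frac{y_i}{1-y_i}&=(1+b)\frac{y_{i-1}}{1-y_{i-1}}\quad(i\in\mathcal C),\\
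y_\ell&=\frac{y_{\ell-1}}{1+\epsilon},& y_i&=\frac{y_{i-1}}{1+b}\quad(i\in\mathcal O).
\end{aligned}
$$

The values $y_1,\dots,y_{\ell-1}$ do not depend on $\epsilon$. Since $y_k\ge b/512$ and $\ln(1+b)\ge1/(r+1)$, the lower bound on $M$ gives

$$
\frac{y_{\ell-1}}{1-y_{\ell-1}}\ge\frac b{512}(1+b)^M>\frac1\gamma .
$$

Hence $y_{\ell-1}>1/(1+\gamma)\ge1/2$. Also, $\pi^\top z\to(1+b/2)/64$ as $\epsilon\to0$. For small $\epsilon$, we therefore have $y_\ell\ge1/2$ and $\pi^\top z\ge1/64$.

Components equal to zero have non-negative derivatives. We check the remaining ones in turn.

1. *First class on $\mathcal I$.* Here $\bar p_i\ge\frac b{1+b}z_i\ge\frac{3b}{320}$ and $y_i\le\frac54\cdot\frac b{512}<0.01$. Thus
$$
\dot y_i\ge\frac{b^2}{512}\Big(-1-\frac54+2.4\times0.99\Big)>0 .
$$

2. *First class on $\mathcal C$.* The recursion is equivalent to $y_i-y_{i-1}=by_{i-1}(1-y_i)$. As $\epsilon\to0$, we have $\bar p_i\to y_i$ and $\delta_i\to0$. Hence $\dot y_i\to b(y_i-y_{i-1})(1-y_i)>0$.

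3. *First class on $\{\ell\}\cup\mathcal O$.* The mobility and recovery terms cancel exactly, and the infection term is non-negative.

4. *Second class on $\mathcal I$.* We have $\dot z_i\ge\big(1-(1+b)(1-b)\big)/64>0$.

5. *Second class on $\mathcal O$.* The function $(1+1/r)^{r+2}$ decreases in $r$, so $(1+b)^{k+1}\le(5/4)^6<4$. Hence $\bar p_i\ge y_\ell(1+b)^{-k-1}\ge1/8$. Since $z_i\le3/128$,
$$
\dot z_i\ge b\Big(-\frac2{64}-\frac3{128}+\frac1{16}\cdot\frac{125}{128}\Big)=\frac{13\,b}{2048}>0 .
$$

The system (13) is cooperative on the invariant set $[0,1]^{2n}$, that is, its Jacobian has non-negative off-diagonal entries. In such a system, a solution that starts where the vector field is non-negative is non-decreasing in time [16, Chapter 3]. For small $\epsilon$, the solution starting at $(y,z)$ therefore does not tend to zero. By Proposition 1, $R_0(\sigma)>1$, and the endemic equilibrium satisfies $p^*\ge(y,z)$.

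Finally, the share of the population that belongs to the first class and lies in the reservoir tends to one as $\epsilon\to0$. The lower limit of the endemic prevalence is thus at least $y_{\ell-1}>1/(1+\gamma)>1-\gamma$. This completes the proof. $\blacksquare$
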